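# DIMENSION-FREE PRIVATE LINEAR REGRESSION CAN REQUIRE PUBLIC DATA, EVEN IN $(1+\eta)$-SMOOTH NORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when differentially private linear regression can have dimension-independent excess risk without public data. The features have an arbitrary distribution on the unit ball of a known norm, the labels are bounded, and the true parameter lies in the dual unit ball. Without privacy, the dimension is irrelevant whenever the norm is $\kappa$-smooth, where $\kappa=1$ means Euclidean. We show that privacy creates a discontinuity at $\kappa=1$.

For every $\kappa>1$, sample size $N$, budget $\epsilon$ and $\eta>0$, we construct a $\kappa$-smooth norm, in a very large dimension, for which every $(\epsilon,\delta)$-private algorithm without public data has excess risk at least $1-18N\delta-\eta$ on some noiseless instance. This holds even for nonlinear predictors, while the zero predictor has risk at most $1$.

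We also determine how much public data repairs this failure. Given $M$ unlabeled public samples, $\epsilon\le1$ and $0<\delta\le1/(36N)$, the worst minimax risk over $\kappa$-smooth norms has order $\min\{1,(M+1)^{-1}+N^{-1/2}+(N\epsilon)^{-2/3}\}$ for every fixed $\kappa>1$, up to a logarithmic factor in the last term. For $\kappa=1$ the term $(M+1)^{-1}$ is absent.

## 1 INTRODUCTION

Models trained with differential privacy (DP) (Dwork et al., 2006) often have many more parameters than examples. The usual guarantees for private optimization deteriorate with the number of parameters, so it is important to know when this dependence can be avoided. Linear regression is the basic test case.

Anonymous (n.d.) showed that a private Follow-The-Regularized-Leader (FTRL) algorithm has excess risk controlled by the spectrum of the data covariance instead of the dimension. Their best rates use a noise covariance $\mathbf\Sigma$ computed from unlabeled public data, and they ask how to remove this requirement. Choosing $\mathbf\Sigma$ amounts to choosing a Euclidean geometry that suits the data. In their setting one such geometry is available from the start, because the parameter is bounded in the $\ell_2$-norm.

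Non-private FTRL needs much less than a Euclidean norm. Suppose that $\|x\|\le1$ and $\|w^*\|_*\le1$, where the norm satisfies

$$\|x+z\|^2+\|x-z\|^2\le2\|x\|^2+2\kappa\|z\|^2\qquad\text{for all }x,z.\tag{1.1}$$

Equivalently, the regularizer $\frac12\|w\|_*^2$ is $1/\kappa$-strongly convex. FTRL then has regret $O(\sqrt{\kappa N})$ in every dimension. Its guarantee changes continuously as $\kappa$ decreases to $1$, where (1.1) becomes the parallelogram law. This leads to the following question.

**Does the geometry that makes FTRL dimension-free also make private regression dimension-free? If it does not, how much public data is needed?**

A negative answer has to overcome two obstacles. First, a private predictor may have a huge norm, which is how the Euclidean algorithms escape the standard dimension-dependent lower bounds. Second, when $\kappa$ is close enough to $1$, the training features and the test feature span an almost Euclidean space. The difficulty must come from the way these subspaces fit together.

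**Contributions.**

- We show that the answer is no for every $\kappa>1$ (Theorem 4.3). For a suitable $\kappa$-smooth norm and $\delta\ll1/N$, private algorithms without public data have essentially the worst-case risk of the zero predictor.
- We give an algorithm that works for every $\kappa$-smooth norm, with risk $O(1/M+N^{-1/2})+\widetilde O((N\epsilon)^{-2/3})$ for fixed $\kappa$ and $\epsilon\le1$ (Theorem 4.2). For $\kappa>1$ and $\delta\le1/(36N)$, all three terms are necessary in the worst case over norms (Corollary 4.4).
- We develop two tools for the lower bound. One glues local Euclidean structures on an expander into a norm satisfying (1.1) with $\kappa$ arbitrarily close to $1$. The other turns an accurate predictor into a flow that reveals where its training data lie.

The lower bound concerns norms that we construct, and says nothing about particular norms such as $\ell_q$. Their dimension comes from Ramsey's theorem and is enormous. Our feature distributions are bounded, but we do not impose the whitened sub-Gaussian condition of Anonymous (n.d.).

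**Notation.** We write $\|\cdot\|$ for the feature norm, $\|\cdot\|_*$ for its dual, and $\mathcal W=\{w:\|w\|_*\le1\}$. The letters $c,C$ denote absolute constants unless defined otherwise, and $\lesssim$ hides factors depending only on $\kappa$. In a graph, $\operatorname{dist}$ is the path distance and $B(o,r)$ is a closed ball.

### 1.1 ADDITIONAL RELATED WORK

Dimension-free private learning in Euclidean space goes back to Jain & Thakurta (2014). Arora et al. (2022) obtained the rate $N^{-1/2}+(N\epsilon)^{-2/3}$, up to logarithms, for smooth losses without public data; see also Chen et al. (2025). The case $\kappa=1$ of Corollary 4.4 is essentially their result.

The closest work is Ullah et al. (2024). Using unlabeled public data, they obtain dimension-free rates for generalized linear models with a uniformly convex regularizer. For strongly convex regularizers and Lipschitz losses, their rate is $\widetilde O(N^{-1/2}+(N\epsilon)^{-1/3})$. They point out that no such non-Euclidean guarantee was known without public data, even for unconstrained outputs. Theorem 4.3 shows that none exists at this level of generality. Their lower bounds constrain the output, whereas ours allows any function. Gaucher et al. (2026) prove a related impossibility for mean estimation with unknown covariance, where the error is measured in the ambient Euclidean norm.

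Whether online learnability implies private learnability beyond binary classification was studied by Jung et al. (2020) and Golowich (2021). The preprint arXiv:2612.36889 separates the two notions using classes built from random graphs. Our class is much more constrained, since it consists of all unit linear functionals on the entire unit ball of a smooth norm.

On the geometric side, arXiv:2612.22918 uses expanders of large girth to construct a superreflexive space whose sphere does not embed uniformly in Hilbert space. We need the quadratic inequality (1.1) with $\kappa$ close to $1$, and give a separate construction. It starts from the analytic representations of Pytlik & Szwarc (1986).

## 2 PROBLEM SETTING AND PRELIMINARIES

**Assumption 2.1.** The space $X=(\mathbb R^d,\|\cdot\|)$ is known to the learner and is *$\kappa$-smooth*, meaning that (1.1) holds.

By duality (Ball et al., 1994), this is equivalent to

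$$\|w+z\|_*^2+\|w-z\|_*^2\ge2\|w\|_*^2+\tfrac2\kappa\|z\|_*^2\qquad\text{for all }w,z.\tag{2.1}$$

If $\kappa=1$, applying (1.1) to $x+z$ and $x-z$ gives the reverse inequality, so $X$ is Euclidean.

**Assumption 2.2.** Under the data distribution $\mathcal D$, we have $\|x\|\le1$, $|y|\le1$ and $\mathbb E[y\mid x]=\langle w^*,x\rangle$ for some $w^*\in\mathcal W$.

The learner receives a private sample $S$ of $N$ independent pairs and an independent public sample $U$ of $M\ge0$ features from the same distribution. It may output any function $f$. The excess squared-loss risk is

$$\mathcal E(f)=\mathbb E_x\big(f(x)-\langle w^*,x\rangle\big)^2,$$

so that $\mathcal E(0)\le1$. We call $\mathcal D$ *noiseless* if $y=\langle w^*,x\rangle$.

**Definition 2.3 ($(\epsilon,\delta)$-DP).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S,U)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(S',U)\in E]+\delta$ for every event $E$, every $U$, and all $S,S'$ differing in one record. Records range over the bounded domain of Assumption 2.2.

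The best dimension-free guarantee under these assumptions is

$$\mathfrak R_\kappa(N,M,\epsilon,\delta)=\sup_{X\ \kappa\text{-smooth}}\ \inf_{\mathcal A\ (\epsilon,\delta)\text{-DP}}\ \sup_{\mathcal D}\ \mathbb E\,\mathcal E(\mathcal A(S,U)).$$

We use the standard regret bound for FTRL (Shalev-Shwartz, 2012).

**Lemma 2.4.** Under Assumption 2.1, let $w_t$ minimize $\sum_{s<t}\langle w,g_s\rangle+\|w\|_*^2/(2\nu)$ over $\mathcal W$. Then, for every sequence $(g_t)$ and every $w\in\mathcal W$,

$$\sum_t\langle w_t-w,g_t\rangle\le\frac1{2\nu}+\kappa\nu\sum_t\|g_t\|^2.$$

The hard instances use the following graphs.

**Lemma 2.5.** For every $g_0$ there is a finite $6$-regular graph on a vertex set $V$, of girth at least $g_0$, with these properties.

1. It has an automorphism $\iota$ with $\iota^2=\mathrm{id}$ and $\operatorname{dist}(v,\iota v)\ge g_0/2$ for all $v$.
2. For every $g:V\to[-1,1]$ with $\sum_vg(v)=0$, there is a function $\psi$ on directed edges such that $\psi(v,v')=-\psi(v',v)$, $|\psi|\le8$ and $\frac16\sum_{v'\sim v}\psi(v,v')=g(v)$.

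## 3 PRIVATE LINEAR REGRESSION IN SMOOTH NORMS

### 3.1 DIFFERENTIALLY PRIVATE ALGORITHM

Assume $1\le M\le N$, discarding public samples if there are more. Write $\|w\|_S^2$ and $\|w\|_U^2$ for the averages of $\langle w,x\rangle^2$ over the private and the public features. With $C_1$ the constant of Lemma A.1, set

$$\ell=\log\frac{4N}\delta,\qquad\lambda=\frac1M+\frac1{\sqrt N}+\frac1{(N\epsilon)^{2/3}},\qquad\theta=\frac{C_1\kappa\ell^2}M+\frac{256\ell}{N\epsilon},$$

$$\Delta^2=\frac{64\kappa(128+3\kappa\theta/\lambda)}{\lambda N^2},\qquad\sigma=\frac{3\Delta\sqrt{M\ell}}\epsilon,\qquad\nu=\min\Big\{\frac1{2\kappa},\frac1{\sigma\sqrt{\kappa M}}\Big\}.$$

---

**Algorithm 1: FTRL on privately labeled public features**

**Input:** $S=\{(x_i,y_i)\}_{i\le N}$ and $U=\{\tilde x_t\}_{t\le M}$.

1. Compute $T(S)=\max_{w\in\mathcal W}\big(\|w\|_U^2-128\|w\|_S^2\big)$. If $T(S)+\mathrm{Lap}(256/(N\epsilon))>2\theta$, output $0$ and stop.
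2. Let $\hat w$ minimize $F_S(w)=\frac1N\sum_i(\langle w,x_i\rangle-y_i)^2+\lambda\|w\|_*^2$ over $\mathcal W$.
3. Set $\tilde y_t=\langle\hat w,\tilde x_t\rangle+\mathcal N(0,\sigma^2)$, with independent noise for each $t\le M$.
4. Run the FTRL of Lemma 2.4 with $g_t=(\langle w_t,\tilde x_t\rangle-\tilde y_t)\tilde x_t$.

**Output:** $\bar w=\frac1M\sum_{t\le M}w_t$.

---

**Privacy mechanism.** The algorithm combines teacher–student transfer (Papernot et al., 2017) with propose-test-release (Dwork & Lei, 2009). Noise enters the gradients only along public features, so no ambient Euclidean structure is needed. The test checks that the private loss is curved in the directions seen by the public data. This reduces the root-mean-square sensitivity of the labels from order $1/(\lambda N)$ to roughly $1/(\sqrt\lambda N)$. We make no claim about the running time of the test.

### 3.2 DESIGN OF THE HARD NORM

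**Proposition 3.1.** For every $\kappa>1$, integer $R\ge1$ and $b\in(0,1)$, there is $g_0$ such that the following holds for the graph of Lemma 2.5. There are a $\kappa$-smooth norm on $\mathbb R^V$ and vectors $x_v,w_v$ with $\|x_v\|\le1$, $\|w_v\|_*\le1$, $x_{\iota v}=-x_v$, and

$$\langle w_u,x_v\rangle=b\qquad\text{whenever }\operatorname{dist}(u,v)\le R.$$

Each ball of the graph is a tree, and on it we build a Euclidean structure rooted at its center. Different roots give structures that agree up to a factor close to $1$. The norm of a parameter $w$ blends the structures rooted at the large coordinates of $w$. A small $\ell_p$ term with $p<2$ supplies the curvature on all other coordinates. Thus a suitable Euclidean geometry exists around any dataset, but it depends on where the dataset lies.

## 4 MAIN RESULTS

**Theorem 4.1 (Privacy guarantee).** Under Assumption 2.1, Algorithm 1 is $(\epsilon,\delta)$-DP for all $\epsilon\in(0,1]$ and $\delta\in(0,1)$.

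**Theorem 4.2 (Utility guarantee).** Under Assumptions 2.1 and 2.2, for $M\ge1$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$, the output $f$ of Algorithm 1 satisfies

$$\mathbb E\,\mathcal E(f)\lesssim\frac1M+\frac1{\sqrt N}+\frac{\log^{3/2}(4N/\delta)}{(N\epsilon)^{2/3}}.$$

The first term does not decrease with $N$. Our main theorem shows that no algorithm can remove it. Let $c_0=1$, and let $c_M=M^M/(M+1)^{M+1}\ge1/(e(M+1))$ for $M\ge1$.

**Theorem 4.3 (Necessity of public data).** For every $\kappa>1$, $N\ge1$, $\epsilon>0$ and $\eta>0$, there is a finite-dimensional $\kappa$-smooth space with the following property. For all $M\ge0$ and $\delta\ge0$, every $(\epsilon,\delta)$-DP algorithm has

$$\mathbb E\,\mathcal E(f)\ge c_M\,(1-18N\delta-\eta)$$

on some noiseless distribution satisfying Assumption 2.2. This remains true if the public samples are labeled.

**Corollary 4.4 (Worst-case minimax rate).** Let $\kappa\ge1$, $M\ge0$, $\epsilon\in(0,1]$ and $0<\delta\le1/(36N)$. Then

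$$c\min\Big\{1,\ \frac{\mathbf 1[\kappa>1]}{M+1}+\frac1{\sqrt N}+\frac1{(N\epsilon)^{2/3}}\Big\}\ \le\ \mathfrak R_\kappa\ \lesssim\ \frac{\mathbf 1[\kappa>1]}{M+1}+\frac1{\sqrt N}+\frac{\log^{3/2}(4N/\delta)}{(N\epsilon)^{2/3}}.$$

Table 1: Worst-case minimax excess risk for fixed $\epsilon\le1$ and $\delta=N^{-2}$.

| Setting | $\kappa=1$ | Any fixed $\kappa>1$ |
|---|---|---|
| Non-private | $\Theta(N^{-1/2})$ | $\Theta(N^{-1/2})$ |
| Private, no public data | $\Theta(N^{-1/2})$ | $1-o(1)$ |
| Private, $M\ge1$ unlabeled public samples | $\Theta(N^{-1/2})$ | $\Theta(N^{-1/2}+M^{-1})$ |

In the regime of Table 1 with $\kappa>1$, order $\sqrt N$ public samples are necessary and sufficient to recover the non-private rate.

The failure also occurs in a single space. Inequality (1.1) is preserved by $\ell_2$-sums, so we may sum the spaces of Theorem 4.3 over all positive integer values of $N$, $\epsilon$ and $1/\eta$. This gives one separable $\kappa$-smooth Banach space whose minimax risk without public data is at least $1-18N\delta$ for all $N$ and $\epsilon$.

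## 5 CONCLUSION AND FUTURE WORK

A strongly convex regularizer does not suffice for dimension-free private regression, however close its constant is to the Euclidean one. Unlabeled public data restores the Euclidean rate at an additive cost of order $1/M$, and this cost is optimal in the worst case over norms. We leave open how small the dimension of a hard norm can be, and whether a similar obstruction exists for Gaussian features.

## REFERENCES

- N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS, 2019a.
- N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019b.
- Anonymous. Private overparameterized linear regression without suffering in high dimensions. Manuscript, n.d.
- R. Arora, R. Bassily, C. Guzmán, M. Menart, E. Ullah. Differentially private generalized linear models revisited. arXiv:2205.03014, 2022.
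- K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math., 1994.
- J. Block, S. Weinberger. Aperiodic tilings, positive scalar curvature, and amenability of spaces. J. Amer. Math. Soc., 1992.
- O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
- F. Chen, J. Li, A. Rakhlin, D. Simchi-Levi. Beyond covariance matrix: the statistical complexity of private linear regression. arXiv:2502.13115, 2025.
- C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- R. Gaucher, E. Linder, A. Smith, J. Ullman, L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615, 2026.
- N. Golowich. Differentially private nonparametric regression under a growth condition. COLT, 2021.
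- P. Jain, A. Thakurta. (Near) dimension independent risk bounds for differentially private learning. ICML, 2014.
- Y. H. Jung, B. Kim, A. Tewari. On the equivalence between online and private learnability beyond binary classification. NeurIPS, 2020.
- A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. Combinatorica, 1988.
- N. Papernot, M. Abadi, Ú. Erlingsson, I. Goodfellow, K. Talwar. Semi-supervised knowledge transfer for deep learning from private training data. ICLR, 2017.
- T. Pytlik, R. Szwarc. An analytic family of uniformly bounded representations of free groups. Acta Math., 1986.
- S. Shalev-Shwartz. Online learning and online convex optimization. Found. Trends Mach. Learn., 2012.
- E. Ullah, M. Menart, R. Bassily, C. Guzmán, R. Arora. Public-data assisted private stochastic optimization: power and limitations. arXiv:2403.03856, 2024.
- A super-reflexive Banach space whose unit sphere does not uniformly embed into Hilbert space. arXiv:2612.22918, 2026.
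- Separating online and private learnability using random graphs. arXiv:2612.36889, 2026.

## A PROOFS

Auxiliary symbols are local to each subsection.

### A.1 PROOF OF THE PRIVACY GUARANTEE

Let $S,S'$ be adjacent, with minimizers $\hat w,\hat w'$, and put $z=\hat w'-\hat w$. Each squared loss is $4$-Lipschitz on $\mathcal W$. By (2.1) and the optimality of both minimizers,

$$\|z\|_S^2+\frac\lambda\kappa\|z\|_*^2\le F_S(\hat w')-F_S(\hat w)\le(F_S-F_{S'})(\hat w')-(F_S-F_{S'})(\hat w)\le\frac8N\|z\|_*.$$

Hence

$$\|z\|_*\le\frac{8\kappa}{\lambda N},\qquad\|z\|_S^2\le\frac{64\kappa}{\lambda N^2},\tag{A.1}$$

and the same holds with $S'$ in place of $S$.

The statistic $T$ has sensitivity $128/N$, so the test is $\epsilon/2$-DP. Suppose that $T(S)\le3\theta$; the case $T(S')\le3\theta$ is symmetric. By homogeneity,

$$\|z\|_U^2\le128\|z\|_S^2+3\theta\|z\|_*^2\le\Delta^2.$$

The two label vectors therefore have means within Euclidean distance $\sqrt M\Delta$. The Gaussian mechanism makes them $(\epsilon/2,\delta)$-indistinguishable. Composition and post-processing give the claim in this case.

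If both $T(S)$ and $T(S')$ exceed $3\theta$, both runs output $0$ with probability at least $1-\delta$, and the claim follows again. ∎

### A.2 PROOF OF THE UTILITY GUARANTEE

**Lemma A.1.** There is an absolute constant $C_1$ such that $T(S)\le C_1\kappa\log^2(4N)/M$ with probability at least $1-1/N$.

We may assume $N\epsilon\ge1$, since every element of $\mathcal W$ has risk at most $4$. By Lemma A.1 and the Laplace tail, the algorithm stops at step 1 with probability at most $2/N$. Define $\bar w$ by steps 2–4 whether or not it stops. It suffices to bound $\mathbb E\,\mathcal E(\bar w)$.

By (A.1), replacing one record changes the loss of $\hat w$ at any point by at most $32\kappa/(\lambda N)$. This quantity also bounds the expected generalization gap (Bousquet & Elisseeff, 2002). Comparing $F_S(\hat w)$ with $F_S(w^*)$ gives

$$\mathbb E\,\mathcal E(\hat w)\le\lambda+\frac{32\kappa}{\lambda N}\lesssim\lambda.\tag{A.2}$$

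Now condition on $S$, and let $a_t=\mathbb E\langle w_t-\hat w,\tilde x_t\rangle^2$. Then $\mathbb E\langle w_t-\hat w,g_t\rangle=a_t$ and $\mathbb E\|g_t\|^2\le a_t+\sigma^2$. Since $\kappa\nu\le1/2$, Lemma 2.4 gives $\sum_ta_t\le1/\nu+2\kappa\nu M\sigma^2$. The iterate $w_t$ is independent of $\tilde x_t$, so Jensen's inequality yields

$$\mathbb E\langle\bar w-\hat w,x\rangle^2\le\frac{2\kappa}M+3\sigma\sqrt{\frac\kappa M}.$$

Finally, $\theta/\lambda\lesssim\ell^2$, so $\sigma/\sqrt M\lesssim\ell^{3/2}/(\sqrt\lambda N\epsilon)\le\ell^{3/2}(N\epsilon)^{-2/3}$. Combining these bounds with (A.2) proves Theorem 4.2. ∎

### A.3 PROOF OF THEOREM 4.3

We first treat $M=0$. The use of Ramsey's theorem follows Alon et al. (2019b).

Fix a small $\tau>0$ and a large integer $n$. Below, $o(1)$ denotes terms that vanish as $\tau\to0$ and $n\to\infty$, at a rate depending only on $N$ and $\epsilon$. Choose $R$ so that every coloring of the $(N+1)$-subsets of $[R]$ with $\lceil18/\tau\rceil^{2(N+1)}$ colors has a homogeneous set of size $n$. Take the space of Proposition 3.1 for this $R$, with $b^2\ge1-\eta/2$. Fix an $(\epsilon,\delta)$-DP algorithm and clip its output $f$ to $[-1,1]$, which does not increase its risk.

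**The experiment.** Let $u_1,\dots,u_{R+1}$ be a stationary simple random walk on the graph. A *record of index $j\in[R]$* is the pair $(s\,x_{u_{j+\beta}},\,s\,b)$, where $s\in\{\pm1\}$ and $\beta\in\{0,1\}$ are fresh and uniform. Every record satisfies $y=\langle w_{u_1},x\rangle$.

For an $N$-subset $J\subset[R]$, run the algorithm on one record for each $j\in J$, in random order. Let $P_J$ be the joint law of the walk and $f$, with expectation $\mathbb E_J$. If $J$ and $J'$ differ in one index, the datasets can be coupled to differ in one record. Hence $P_J$ and $P_{J'}$ are $(\epsilon,\delta)$-indistinguishable.

**From a predictor to a flow.** Put $g(v)=(f(x_v)-f(-x_v))/2$. Since $g(\iota v)=-g(v)$, the function $g$ sums to zero. Let $\psi$ be the flow of least Euclidean norm among those provided by Lemma 2.5. Define

$$F^1_l=g(u_l)-\psi(u_l,u_{l+1}),\qquad F^2_l=g(u_{l+1})-\psi(u_{l+1},u_l).$$

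Both are bounded by $9$, and antisymmetry gives

$$F^1_l+F^2_l=g(u_l)+g(u_{l+1}).\tag{A.3}$$

If $l>\max J$, the data depend on the walk only through $u_1,\dots,u_l$. Given these vertices and $f$, the vertex $u_{l+1}$ is a uniform neighbor of $u_l$. The same argument applies to the reversed walk when $l<\min J$. Therefore

$$\mathbb E_JF^1_l=0\ \text{ if }l>\max J,\qquad\mathbb E_JF^2_l=0\ \text{ if }l<\min J.\tag{A.4}$$

**Homogeneity.** Color each $(N+1)$-subset $I$ by the numbers $\mathbb E_{I\setminus\{l\}}F^a_l$, for $a\in\{1,2\}$ and $l\in I$ in increasing order, rounded to accuracy $\tau$. We obtain a set $\Lambda\subset[R]$ of size $n$ and numbers $\mu^a_0,\dots,\mu^a_N$ with the following property. If $J\subset\Lambda$, $l\in\Lambda\setminus J$, and exactly $i$ elements of $J$ are below $l$, then $|\mathbb E_JF^a_l-\mu^a_i|\le\tau$. By (A.4), $|\mu^1_N|\le\tau$ and $|\mu^2_0|\le\tau$.

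**Privacy prevents jumps.** We claim that

$$|\mu^a_i-\mu^a_{i-1}|\le18\delta+o(1)\qquad(1\le i\le N).\tag{A.5}$$

Let $J_0$ consist of the $i-1$ smallest and the $N-i$ largest elements of $\Lambda$. List the remaining elements as $l_1<\dots<l_q$, where $q=n-N+1$, and put $P_j=P_{J_0\cup\{l_j\}}$.

Write the minimum of the measures $P_j$ and $e^\epsilon P_1$ as $\rho_jP_1$, with $0\le\rho_j\le e^\epsilon$. By privacy, $P_j-\rho_jP_1$ is a nonnegative measure of mass at most $\delta$. So the inner product $\langle\rho_j,F^a_{l_k}\rangle$ in $L_2(P_1)$ is within $\tau+9\delta$ of $\mu^a_i$ when $k>j$, and within $\tau+9\delta$ of $\mu^a_{i-1}$ when $k<j$.

By Hilbert's inequality, the matrix with entries $1/(k-j)$ and zero diagonal has operator norm at most $\pi$. Thus

$$\Big|\sum_{j\ne k}\frac{\langle\rho_j,F^a_{l_k}\rangle}{k-j}\Big|\le9\pi e^\epsilon q.$$

Let $H=\sum_{j<k}(k-j)^{-1}\ge q(\log q-1)$. The sum on the left is within $2H(\tau+9\delta)$ of $H(\mu^a_i-\mu^a_{i-1})$. Dividing by $H$ proves (A.5).

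**The risk.** Sum (A.5) from rank $i$ to $N$ for $a=1$, and from rank $0$ to $i$ for $a=2$. This uses $N$ steps in total. By (A.3), for all $N$-subsets $J\subset\Lambda$ and $l\in\Lambda\setminus J$,

$$\tfrac12\,\mathbb E_J[g(u_l)+g(u_{l+1})]\le9N\delta+o(1).$$

Given the walk, let $\mathcal D$ be the law of a record whose index is uniform in $\Lambda$. The $N$ training indices and the test index are distinct with probability $1-o(1)$. Hence the test vertex $v$ satisfies $\mathbb Eg(v)\le9N\delta+o(1)$. Averaging over the test sign gives

$$\mathbb E\,\mathcal E(f)\ge\mathbb E(g(v)-b)^2\ge b^2-18N\delta-o(1).$$

Choose $\tau$ and $n$ so that the last term is at most $\eta/2$. Some realization of the walk then gives the required distribution.

**Public data.** We use the dilution argument of Alon et al. (2019a). Let $\mathcal A$ use $M$ public samples, and put $\alpha=1/(M+1)$. Define $\mathcal A'$ by replacing each private record independently by $(0,0)$ with probability $1-\alpha$, and running $\mathcal A$ with an all-zero public sample. This algorithm is $(\epsilon,\delta)$-DP and uses no public data. Let $\mathcal D$ be hard for it.

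Under $\alpha\mathcal D+(1-\alpha)\delta_{(0,0)}$, the public sample is all zero, including any labels, with probability $(1-\alpha)^M$. On this event, the output of $\mathcal A$ has the law of the output of $\mathcal A'$ under $\mathcal D$. The risk of $\mathcal A$ is therefore at least $\alpha(1-\alpha)^M=c_M$ times that of $\mathcal A'$. ∎

### A.4 PROOF OF COROLLARY 4.4

**Upper bounds.** For $\kappa>1$, use Theorem 4.2, or output $0$ if $M=0$. For $\kappa=1$, use output perturbation as in Arora et al. (2022). Take $\lambda=N^{-1/2}+(N\epsilon)^{-2/3}$, and add to $\hat w$ isotropic Gaussian noise of variance $C\ell/(\lambda N\epsilon)^2$. By (A.1) this is private. It adds at most that variance to the bound (A.2).

**Lower bounds.** Theorem 4.3 supplies the term $1/(M+1)$. For the other terms, take $X=\ell_2^k$ and let $x$ be uniform on the standard basis. Let $w^*\in\{\pm1/(2\sqrt k)\}^k$, and let $y\in\{\pm1\}$ have conditional mean $\langle w^*,x\rangle$. The law of the public sample does not depend on $w^*$.

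Flipping one sign of $w^*$ changes the law of a record by $O(k^{-2})$ in Kullback–Leibler divergence and by $k^{-3/2}/2$ in total variation. Changing one record changes the output law by at most $\epsilon+\delta$ in total variation. By Pinsker's inequality and a coupling of the records, the two output laws are within total variation distance

$$\min\{C\sqrt N/k,\ N(\epsilon+\delta)k^{-3/2}\}.$$

This is at most $1/2$ for $k=\lceil C'\min\{\sqrt N,1+(N\epsilon)^{2/3}\}\rceil$ with $C'$ large. Assouad's lemma then gives risk at least $c/k$. ∎

### A.5 PROOF OF PROPOSITION 3.1

The local Euclidean structures come from the following lemma.

**Lemma A.2.** For $\eta\in(0,1)$, $R\ge1$ and $\tau>0$, there are $m>R$ and a sequence $\varphi$ with $\varphi(0)=1$, $|\varphi(j)-1|\le\tau$ for $j\le R$, and $\varphi(j)=0$ for $j\ge m$, such that the following holds. For every finite tree and every vertex $o$, there is a positive semidefinite form $\langle\cdot,\cdot\rangle_o$ on the real functions on the tree, with seminorm $|\cdot|_o$, satisfying:

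1. $|h|_o\le(1+\eta)|h|_{o'}$ for all $o,o'$ and $h$;
2. $\langle e_o,e_v\rangle_o=\varphi(\operatorname{dist}(o,v))$;
3. $\langle e_u,e_v\rangle_o=0$ if $\operatorname{dist}(u,v)\ge2m$;
4. the form of any subtree containing $o$ is the restriction of the form of the whole tree.

**Parameters.** Fix a small $\eta>0$, put $p=2-\eta$, and apply Lemma A.2 with $\tau=\eta^27^{-R}/2$. Then choose, in this order:

- $K^2=4\cdot7^{2m}$, and $t\in(0,1/2)$ with $3Kt^{\eta/2}=\eta^2$;
- $\gamma\in(0,1)$ with $\gamma^{t^{-p}}\ge1-\eta$ and $\gamma\big(1+\eta^3t^2/(K^2+2)\big)>1$;
- an integer $s\ge t^{-p}$ with $\gamma^s(K^2+2)<\eta^2$;
- an integer $L\ge m$, large enough in terms of all these parameters, and $g_0=6L+2$.

Balls of radius $3L$ induce trees. For each vertex $o$, define $|\cdot|_o$ on functions supported in $B(o,L)$. If $B(o,L)$ meets $B(o',L)$, both are subtrees of $B(o,3L)$. So property 1 holds for functions supported in their intersection.

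Properties 1 and 2 give $|e_u|_o\le1+\eta$. A ball of radius $r$ has at most $7^r$ vertices, so property 3 gives

$$\sum_{u,v}|\langle e_u,e_v\rangle_o\,h_uh_v|\le K^2\|h\|_2^2.\tag{A.6}$$

**Blending the local forms.** A *list* is a sequence $O=(o_1,\dots,o_k)$ of distinct vertices, with $0\le k\le s$. Put $\vartheta_o(v)=\frac\pi2(1-\operatorname{dist}(o,v)/L)_+$, and define

$$\chi_i=\sin\vartheta_{o_i}\prod_{j<i}\cos\vartheta_{o_j}\ \ (1\le i\le k),\qquad\chi_0=\prod_{j\le k}\cos\vartheta_{o_j},\qquad Q_O(h)=\sum_{i=1}^k|\chi_ih|_{o_i}^2.$$

Then $\sum_{i\ge0}\chi_i^2=1$, the function $\chi_0$ vanishes on $O$, and $Q_O(h)\le K^2\|h\|_2^2$. Appending a vertex to $O$ can only increase $Q_O$.

The unit vector $\chi=(\chi_i)_{i\ge0}$ is $1$-Lipschitz in each angle. Hence $\|\chi(u)-\chi(v)\|_2\le\pi sm/L$ when $\operatorname{dist}(u,v)<2m$. We use the IMS localization identity

$$|h|_o^2-\sum_{i\ge0}|\chi_ih|_o^2=\frac12\sum_{u,v}\langle e_u,e_v\rangle_o\,h_uh_v\,\|\chi(u)-\chi(v)\|_2^2.\tag{A.7}$$

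By (A.6), the right side has absolute value at most $\frac15\eta^4\|h\|_2^2$ for large $L$.

Let $h$ be supported on $O$, and let $O'$ be another list, with cutoffs $\chi'_j$. Apply (A.7), change roots, and apply (A.7) again:

$$\begin{aligned}Q_{O'}(h)&\le\sum_{i,j\ge1}|\chi_i\chi'_jh|_{o'_j}^2+\tfrac15\eta^4\|h\|_2^2\\&\le(1+\eta)^2\sum_{i,j\ge1}|\chi'_j\chi_ih|_{o_i}^2+\tfrac15\eta^4\|h\|_2^2\ \le\ (1+\eta)^2Q_O(h)+\eta^4\|h\|_2^2.\end{aligned}$$

For an arbitrary vector $z$, split $z=z_O+z_{O^c}$ into its coordinates on and off $O$. The triangle inequality gives

$$\sqrt{Q_{O'}(z)}\le(1+\eta)\sqrt{Q_O(z)}+\eta^2\|z\|_2+3K\|z_{O^c}\|_2.\tag{A.8}$$

**The norm.** Define

$$G_O(h)=Q_O(h)+\eta^3\|h_O\|_2^2+\eta^2\|h\|_p^2,\qquad\|h\|_*^2=\max_O\gamma^{|O|}G_O(h).$$

As a maximum of finitely many norms, $\|\cdot\|_*$ is a norm. We take its dual as the feature norm. Note that

$$\eta^2\|h\|_p^2\le G_O(h)\le(K^2+2)\|h\|_p^2.\tag{A.9}$$

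**Strong convexity.** Fix $h$ with no zero coordinate. Say that $O$ *covers* $h$ if $|h_v|\le t\|h\|_p$ for all $v\notin O$. Put

$$H_h(z)=\sum_v\big(\|h\|_p/|h_v|\big)^\eta z_v^2.$$

Hölder's inequality gives $H_h(z)\ge\|z\|_p^2\ge\|z\|_2^2$, and $H_h(h)=\|h\|_p^2$. If $O$ covers $h$, then also $3K\|z_{O^c}\|_2\le\eta^2\sqrt{H_h(z)}$. In that case, squaring (A.8) yields

$$G_{O'}(z)\le(1+C\eta)\big(Q_O(z)+\eta^2H_h(z)\big)\qquad\text{for all }O'\text{ and }z.\tag{A.10}$$

Now let $O$ attain the maximum defining $\|h\|_*^2$. It has three properties.

- **It has length less than $s$.** Otherwise the empty list would have a larger value, by (A.9) and the choice of $s$.
- **It covers $h$.** Appending a missing vertex with $|h_v|>t\|h\|_p$ multiplies $G_O(h)$ by at least $1+\eta^3t^2/(K^2+2)$, which outweighs the extra factor $\gamma$.
- **It satisfies $\gamma^{|O|}\ge1-C\eta$.** Let $O_0$ list the vertices with $|h_v|>t\|h\|_p$, of which there are at most $t^{-p}$. Maximality gives $\gamma^{|O|}G_O(h)\ge(1-\eta)G_{O_0}(h)$. Applying (A.10) to the covering list $O_0$ with $z=h$ gives $G_O(h)\le(1+C\eta)G_{O_0}(h)$.

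Direct differentiation shows that $\frac12\frac{d^2}{dr^2}\|h+rz\|_p^2\ge(p-1)H_h(z)$ at $r=0$. With the three properties and (A.10), this gives

$$\frac12\frac{d^2}{dr^2}\Big|_{r=0}\gamma^{|O|}G_O(h+rz)\ge\gamma^{|O|}(1-\eta)\big(Q_O(z)+\eta^2H_h(z)\big)\ge(1-C\eta)\|z\|_*^2.$$

The function being differentiated lies below $\|h+rz\|_*^2$ and touches it at $r=0$. The same argument applies at every point of the line $h+rz$ that has no zero coordinate, which excludes only finitely many values of $r$. Outside these values,

$$r\longmapsto\|h+rz\|_*^2-(1-C\eta)r^2\|z\|_*^2$$

has nonnegative lower symmetric second derivative. It is therefore convex between consecutive exceptional values. At those values its derivative can only jump upward, because $\|\cdot\|_*^2$ is convex. So it is convex on the whole line.

This proves (2.1) with $1/\kappa$ replaced by $1-C\eta$, first for $h$ with no zero coordinate and then for all $h$ by continuity. For small $\eta$, the feature norm is $\kappa$-smooth.

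**Parameters and features.** Put $w_u=(e_u-e_{\iota u})/\sqrt2$. Since $\operatorname{dist}(u,\iota u)>3L$, no ball of radius $L$ contains both vertices. Hence $Q_O(w_u)\le(1+\eta)^2$ for every list, and $\|w_u\|_*\le1+C\eta$.

Let $\varphi_L(j)=\varphi(j)\cos(\pi j/(2L))$, and define

$$\Phi_v(h)=\langle e_v,(\sin\vartheta_v)h\rangle_v=\sum_u\varphi_L(\operatorname{dist}(u,v))\,h_u.$$

The list $O=(v,\iota v)$ has disjoint balls. Since $|e_v|_v=1$, the Cauchy–Schwarz inequality gives

$$\Phi_v(h)^2+\Phi_{\iota v}(h)^2\le Q_O(h)\le\gamma^{-2}\|h\|_*^2\le(1-\eta)^{-1}\|h\|_*^2.$$

For large $L$, we have $|\varphi_L(j)-1|\le\eta^27^{-R}$ for $j\le R$. Let $\widetilde\Phi_v$ be obtained from $\Phi_v$ by replacing these coefficients with $1$. Then $|\widetilde\Phi_v(h)-\Phi_v(h)|\le\eta^2\|h\|_\infty\le\eta\|h\|_*$.

Consequently $x_v=(\widetilde\Phi_v-\widetilde\Phi_{\iota v})/\sqrt2$ satisfies $\|x_v\|\le1+C\eta$ and $x_{\iota v}=-x_v$. If $\operatorname{dist}(u,v)\le R$, then $\operatorname{dist}(\iota u,v)\ge m$, so $\langle w_u,x_v\rangle=1$. Multiplying all the vectors by $\sqrt b$ and taking $\eta$ small completes the proof. ∎

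### A.6 PROOFS OF ADDITIONAL LEMMAS

#### A.6.1 PROOF OF LEMMA A.2

**An analytic family.** We use the vectors of Pytlik & Szwarc (1986). For $|\operatorname{Im}\zeta|\le\pi/8$, put $z=\tanh\zeta$ and $c=\operatorname{sech}\zeta$, so that $z^2+c^2=1$. If $v=v_0,\dots,v_k=o$ is the path from $v$ to the root, set

$$\xi^o_v=c\sum_{j<k}z^je_{v_j}+z^ke_o.$$

Thus $\xi^o_o=e_o$, and $\xi^o_v=ce_v+z\,\xi^o_{\mathrm{parent}(v)}$ for $v\ne o$. These vectors form a basis. Let $A(\zeta)$ be the linear map sending $\xi^o_v$ to $\xi^{o'}_v$ for every $v$.

Let $o=p_0,\dots,p_n=o'$ be the path between the two roots. The recursion shows that $A$ fixes $e_v$ for $v$ off this path, and that

$$Ae_{p_0}=\xi^{o'}_{p_0},\qquad Ae_{p_j}=c\,\xi^{o'}_{p_j}-ze_{p_{j-1}}\quad(j\ge1).$$

For real $\zeta$ and $n=1$, this is a plane rotation. Moving the root one edge at a time shows that $A(\zeta)$ is orthogonal for all real $\zeta$ and all $n$.

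In the strip we have $1-|z|^2=|c|^2\cos(2\operatorname{Im}\zeta)$. Hence $|z|<1$ and $|c|^2/(1-|z|)\le3$. The block of $A$ on the path is a sum of four pieces:

- a triangular matrix with entries $c^2z^{i-j}$ for $1\le j\le i<n$, of norm at most $3$;
- a shift multiplied by $-z$, of norm at most $1$;
- a last row with entries $cz^{n-j}$ for $j\ge1$, of norm at most $\sqrt3$;
- the first column $\xi^{o'}_{p_0}$, of norm at most $1+\sqrt3$.

Thus $\|A(\zeta)\|\le9$ throughout the strip. The three-lines theorem improves this to $\|A(\zeta)\|\le9^{8|\operatorname{Im}\zeta|/\pi}$.

Choose $\beta\in(0,1/2]$ with $81^\beta\le1+\eta$, and substitute $\zeta=\beta\operatorname{artanh}\omega$ for $|\omega|<1$. Now $z$, $c$, $\xi^o_v$ and $A$ are bounded analytic functions of $\omega$ with real Taylor coefficients. They satisfy $\|A(\omega)\|\le1+\eta$, $z(0)=0$, and $z(r)\to1$ as $r\uparrow1$.

**Finite range.** Let $\mathsf S$ be the nilpotent shift on $\mathbb R^m$. For a matrix function $F(\omega)=\sum_jF_j\omega^j$, put $F(\mathsf S)=\sum_jF_j\otimes\mathsf S^j$. This substitution respects products. It also satisfies $\|F(\mathsf S)\|\le\sup_{|\omega|<1}\|F(\omega)\|$, because $F(\mathsf S)$ is a compression of multiplication by $F$ on the Hardy space $H^2$.

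Let $a$ be the unit vector proportional to $(1,r,\dots,r^{m-1})$, where $0<r<1$. Define

$$\langle e_u,e_v\rangle_o=\big\langle\xi^o_u(\mathsf S)a,\ \xi^o_v(\mathsf S)a\big\rangle,\qquad\varphi(j)=\langle z(\mathsf S)^ja,a\rangle.$$

Property 1 follows from $\|A(\mathsf S)\|\le1+\eta$. Properties 2 and 4 follow from the formula for $\xi^o_v$. Since $z(0)=0$, we have $z(\mathsf S)^m=0$. So $\varphi(j)=0$ for $j\ge m$, and $\xi^o_v(\mathsf S)a$ is supported within distance $m-1$ of $v$, which gives property 3.

Finally, $0\le\langle\mathsf S^ia,a\rangle\le r^i$, and this quantity tends to $r^i$ as $m\to\infty$. The Taylor coefficients of $z^j$ are bounded by $1$, so dominated convergence gives $\varphi(j)\to z(r)^j$. Choosing $r$ close to $1$ and then $m$ large ensures $|\varphi(j)-1|\le\tau$ for $j\le R$. ∎

#### A.6.2 PROOF OF LEMMA 2.5

For primes $q\equiv1\pmod{20}$, Lubotzky et al. (1988) construct a $6$-regular Cayley graph of $\mathrm{PSL}_2(\mathbb F_q)$ with second eigenvalue at most $2\sqrt5$ and girth at least $2\log_5q$. Its generators come from the quaternions $1\pm2\mathbf i$, $1\pm2\mathbf j$, $1\pm2\mathbf k$. They have nonzero trace, so none has order two. Take $q$ large.

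Let $\iota$ be left multiplication by an element of order two. If $\operatorname{dist}(v,\iota v)$ were less than half the girth, the geodesic between these vertices would be unique, and $\iota$ would reverse it. Then $\iota$ would fix a vertex or flip an edge. The first is impossible, and the second would give a generator of order two.

Part 2 is a finite version of the flow characterization of non-amenability of Block & Weinberger (1992). By the eigenvalue bound, the edge boundary of every $A\subset V$ satisfies $|\partial A|\ge(3-\sqrt5)\min\{|A|,|A^c|\}$. Hence

$$\Big|\sum_{v\in A}g(v)\Big|\le\min\{|A|,|A^c|\}\le\tfrac43|\partial A|.$$

The max-flow min-cut theorem gives an antisymmetric flow, bounded by $4/3$, with net outflow $g(v)$ at each vertex $v$. Multiply it by $6$. ∎

#### A.6.3 PROOF OF LEMMA A.1

Condition on the pooled collection $Z$ of $N+M\le2N$ features. Then $U$ is a uniformly random $M$-subset of $Z$.

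Fix $\alpha\in(0,1)$ and $w\in\mathcal W$. Run FTRL with $\nu=\alpha/(8\kappa)$ as follows. While some $x\in Z$ has $|\langle w_t-w,x\rangle|>\alpha/4$, feed it $g_t=\operatorname{sign}(\langle w_t-w,x\rangle)\,x$. By Lemma 2.4, this stops within $32\kappa/\alpha^2$ rounds. The final iterate $w'$ therefore belongs to a family of at most $(4N+1)^{32\kappa/\alpha^2}$ vectors that depends only on $Z$ and $\alpha$. Within $Z$, the set $A=\{x:|\langle w',x\rangle|>3\alpha/4\}$ satisfies

$$\{|\langle w,x\rangle|>\alpha\}\subset A\subset\{|\langle w,x\rangle|>\alpha/2\}.$$

For fixed $A$, Bernstein's inequality for sampling without replacement gives $|A\cap U|\le\frac32\frac{M}{N+M}|A|+2u$ with probability at least $1-e^{-u}$. Since $M\le N$, this implies

$$\frac{|A\cap U|}M\le6\,\frac{|A\cap S|}N+\frac{8u}M.$$

Take $u=C\kappa\alpha^{-2}\log(4N)$. By a union bound, with probability at least $1-1/N$ this holds for all the sets above and all $\alpha=2^{-j}$ with $1\le j\le J=\lceil\log_22N\rceil$.

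For $a\in[0,1]$, we have

$$a^2\le4^{-J}+4\sum_{j=1}^J4^{-j}\mathbf 1[a>2^{-j}],\qquad\sum_{j=1}^J4^{-j}\mathbf 1[a>2^{-j-1}]\le\tfrac{16}3a^2.$$

Put $a=|\langle w,x\rangle|$, and average the first inequality over $U$ and the second over $S$. Simultaneously for all $w\in\mathcal W$, this gives

$$\|w\|_U^2\le128\|w\|_S^2+\frac{C_1\kappa\log^2(4N)}M.\qquad∎$$
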